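# The robustness of image classifiers has a sharp limit at every bit depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Gifford showed that most images in any class occupying at most half of the space of $n$-by-$n$ images can be moved out of that class by a perturbation of $p$-norm $O(n^{1/p})$. Their upper and lower bounds differ by a factor that can be exponential in the bit depth $b$. We determine the largest attainable robustness radius up to an absolute constant, for every image size, channel count, bit depth, required fraction of robust images, and $p\in[1,\infty]$. For $p\ge2$, its order in $n$ and $b$ is $1+n^{1/p}2^{-b(1-1/p)}$, which answers a question they left open. We also find the exact leading constant for every $1<p<\infty$ when the resolution is high relative to the bit depth. In that regime, thresholding total brightness is asymptotically the most robust classifier.

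**Keywords:** Adversarial machine learning · Isoperimetry · Quantization · Optimal transport

## 1 Introduction

Small changes to an image can alter the decision of a neural network [16]. Dai and Gifford [5] proved that some of this sensitivity is shared by all classifiers. Their main theorem concerns $n$-by-$n$ images with $h$ channels and bit depth $b$. In any class containing at most half of the images, the fraction that withstands all perturbations of $p$-norm $(2+cn\sqrt h)^{1/\max(p,1)}$ is less than $2e^{-2c^2}$.

The exponent of $n$ is optimal when everything else is fixed, but the bound does not reflect the bit depth. For $p\ge2$, the classifier constructed in [5] is only shown to be robust at radius of order $n^{1/p}/2^b$. A second upper bound in [5] has order $1+(n/2^b)^{2/p}$. That paper leaves open whether the term that decays with $b$ can be made to grow like $n^{1/p}$.

Here we show that it can, and that all three of these bounds can miss the true radius by a power of $n$. We prove a universal upper bound and match it with explicit classifiers, up to a factor that depends on no parameter. A single perturbation of each vulnerable image meets the upper bound in all $p$-norms at once. Finally, we remove the constant factor throughout the regime where the effect of quantization dominates.

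### 1.1 Related work

Concentration of measure has been used to limit robustness under generative models [8], on concentrated metric probability spaces [12], and on the solid cube [15]. Bounds for the solid cube can be transferred to discrete images by rounding, as in [5]. Rounding may change every entry, and that cost is what we need to avoid.

Two special cases of our problem are governed by exact isoperimetric theorems: $b=1$ by Harper's theorem [10], and $p=1$ by the theorem of Bollobás and Leader [4]. Both concern graph distances. When $p>1$ and $b>1$, the cost $\sum_i|x_i-y_i|^p$ is not a metric, and these theorems do not determine the answer. For powers of a fixed space and exponentially small sets, asymptotic exponents are known [1, 19]. We need estimates that hold for all set sizes and uniformly in the alphabet.

Our upper bound uses the transportation method of Marton [13] and Talagrand [18]. Gozlan [9] showed that discrete measures can satisfy transport inequalities for costs that vanish near zero, and exploited the splitting of a one-dimensional cost into two parts. We pair such a cost with a subgaussian estimate for paths, of the kind studied in [3]. We reach small classes by a Calderón–Zygmund stopping argument, and thin boundaries by adapting the subadditivity argument of Kindler and O'Donnell [11]. The exact constant rests on Bobkov's inductive proof of Gaussian isoperimetry [2], run with a cubic error term in the manner of De, Mossel and Neeman [6].

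Section 2 states the results, Section 3 interprets them, and Section 4 concludes. Complete proofs are in Appendix A.

## 2 Results

We give the upper bound first, then classifiers that match it, and then the exact asymptotics.

### 2.1 Preliminaries

Put $N=n^2h$, $q=2^b$ with $b\ge 1$, and $[q]=\{0,\dots,q-1\}$. An image has $N$ entries, each taking one of $q$ equally spaced values from $0$ to $1$. We identify it with its vector of *levels* $x\in[q]^N$. A perturbation $v\in\mathbb Z^N$ of the levels therefore has $L^p$-*size* $\|v\|_p/(q-1)$.

We allow all real $p\in[1,\infty]$, with $1/\infty=0$. We do not treat $p=0$, where the bounds of [5] have no gap in $b$. We write
$$\hat v_i=\max(|v_i|-1,0)$$
for the amount by which a change exceeds one level. The standard deviation of a uniform level is $\sigma=\sqrt{(q^2-1)/12}$, and $\Phi$ is the standard normal distribution function.

**Classes and robustness.** A classifier assigns a label to each image, and a class is the preimage of a label. We use the terminology of [5].

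**Definition 1.** A class $C$ is *interesting* if $0<|C|\le q^N/2$. An image in $C$ is *robust* to $L^p$-perturbations of size $d$ if no perturbation of size at most $d$ takes it to an image outside $C$. A nonempty class is *$r$-robust* to such perturbations if at least $r|C|$ of its images are robust to them.

**Definition 2.** For $r\in(0,1)$, the *attainable radius* $R_p$ is the supremum of all $d$ for which some classifier has an interesting class that is $r$-robust to $L^p$-perturbations of size $d$.

Our bounds are expressed through
$$\tau=\min\Big\{\ln\tfrac1r,\ \sqrt{\ln\tfrac1r},\ \sqrt N\Big\}$$
and
$$\Psi_p=\frac{(1+\tau q\sqrt N)^{1/p}}{q}+\begin{cases}\tau N^{1/p-1/2}&\text{if }1\le p\le2,\\ \min(\tau,\tau^{2/p})&\text{if }2\le p\le\infty.\end{cases}$$

### 2.2 A universal upper bound that accounts for bit depth

**Theorem 1.** *Let $C$ be an interesting class of any classifier, and let $r\in(0,1)$.*

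1. *More than $(1-r)|C|$ of the images in $C$ can be taken to an image outside $C$ by a perturbation $v$ with*
$$\|v\|_1\le1+80\,\tau q\sqrt N\qquad\text{and}\qquad\|\hat v\|_2\le80\,\tau q.\tag{1}$$
2. *For every $p\in[1,\infty]$, such a perturbation has $L^p$-size at most $160\,\Psi_p$. Hence $C$ is not $r$-robust to $L^p$-perturbations of that size.*
3. *Let $2\le p<\infty$ and $s=\sqrt{2\ln(4/r)}+\sqrt{2\ln2}$. Then $C$ is not $r$-robust to $L^p$-perturbations of size*
$$\frac{(s\sigma\sqrt N)^{1/p}}{q-1}+\Big(\frac{sq}{\pi(q-1)}\Big)^{2/p}.$$

*Proof sketch.* We pass to a box of images in which $C$ has density between $1/4$ and $1/2$. There we couple a random robust image with a random image outside $C$, one entry at a time. The coupling is obtained by rounding a continuous coupling, which controls $\hat v$. It is also monotone at each step, which controls $\|v\|_1$ with no rounding loss. When $r$ is near $1$, we first find a box of side about $(1-r)q$ that straddles the boundary of $C$. See Appendix A.1. ∎

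#### The upper bound is optimal in all parameters simultaneously

The classifier of [5] thresholds the sum of all entries. To match Theorem 1, we also allow it to ignore some of them.

> **Algorithm 1: Partial brightness classifier**
>
> **Input:** an image $x\in[q]^N$. **Parameter:** $m\in\{1,\dots,N\}$.
>
> Return $0$ if $x_1+\dots+x_m<m(q-1)/2$, and return $1$ otherwise.

**Theorem 2.** *Let $p\in[1,\infty]$ and $r\in(0,1)$. For $m=N$ or for $m=\lceil\tau^2\rceil$, the class labelled $0$ by Algorithm 1 is interesting and $r$-robust to $L^p$-perturbations of size $\Psi_p/600$.*

*Proof sketch.* Anti-concentration shows that a fraction $r$ of the class lies at least $D$ levels away from the other class, where $D$ has order at least $q\sqrt m\min(\tau,\sqrt m)$. An integer perturbation that crosses this margin has $p$-norm at least $\max(D^{1/p},Dm^{1/p-1})$. See Appendix A.2. ∎

**Corollary 1.** *For all integers $n,h,b\ge1$, all $p\in[1,\infty]$ and all $r\in(0,1)$,*
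$$\Psi_p/600\le R_p\le160\,\Psi_p.$$

We have not optimized these two constants.

#### At high resolution, total brightness is asymptotically the most robust classifier

For fixed $r$ and $1<p<\infty$, the second term of $\Psi_p$ is negligible precisely when $q^{\max(1,p-1)}=o(\sqrt N)$. We determine the leading constant in this whole range, which includes every fixed bit depth.

**Theorem 3.** *Fix $1<p<\infty$ and $r\in(0,1)$. If $q^{\max(1,p-1)}/\sqrt N\to0$, then*
$$R_p=(1+o(1))\,\frac{1}{2^b-1}\left(\Phi^{-1}\Big(1-\frac r2\Big)\sqrt{\frac{4^b-1}{12}}\;n\sqrt h\right)^{1/p}.$$
*Algorithm 1 with $m=N$ attains this radius asymptotically.*

*Proof sketch.* The lower bound is the central limit theorem. For the upper bound, let $f(x)$ be the $p$th power of the distance, in levels, from $x$ to the complement of the class. This function need not be $1$-Lipschitz. However, an optimal perturbation leaves most entries untouched, and changing an untouched entry by one level increases $f$ by at most $1$. The remaining entries contribute negligibly in mean square, which suffices for a Gaussian isoperimetric inequality in the limit. See Appendix A.3. ∎

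The exponent in the hypothesis is optimal. If $q^{\max(1,p-1)}/\sqrt N\to\infty$, Corollary 1 shows that $R_p$ exceeds the displayed expression by a factor tending to infinity.

### 2.3 Summary of bounds and their relation to earlier bounds

**Table 1.** Orders of the attainable radius for large $n$ and arbitrary $q=2^b$, with $h$, $p$ and $r$ fixed. Only integer $p$ is considered in [5].

| Perturbation | Upper bound in [5] | Lower bound in [5] | True order |
|---|---|---|---|
| $L^1$ | $n$ | $n$ | $n$ |
| $L^p$, $1<p<2$ | – | – | $n^{2/p-1}+(nq)^{1/p}/q$ |
| $L^p$, $2\le p<\infty$ | $\min\{n^{1/p},\,1+(n/q)^{2/p}\}$ | $n^{1/p}/q$ | $1+(nq)^{1/p}/q$ |

For example, take $p=2$ and $q\approx\sqrt n$. The earlier bounds place the radius between $1$ and $n^{1/2}$, and its true order is $n^{1/4}$. For any $p\ge2$, the radius stays bounded as $n$ grows exactly when $b\ge(\log_2n)/(p-1)-O(1)$.

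Part 3 of Theorem 1 also gives a gain at ordinary sizes. Take 8-bit RGB images, $p=2$ and $r=0.01$. The better of the two upper bounds in [5] is about $6.29$ for $n=224$ and $17.1$ for $n=1024$. Ours are $2.92$ and $4.55$.

## 3 Faint perturbations suffice to change classification decisions

Dai and Gifford observe that universal bounds also apply to a person who labels images. They illustrate their $O(n)$ bound with line drawings, which change about $n$ pixels at high contrast.

Theorem 1 shows that few high-contrast changes are needed. By (1), at most $(160\tau/\delta)^2$ entries change in intensity by more than one level plus $\delta$. For fixed $r$, this number is bounded independently of resolution and bit depth. The perturbation is thus a pattern of one-level changes, plus a correction of bounded Euclidean size.

As in [5], all images in a class are counted equally here. The statement need not hold for a distribution of natural images that occupies a tiny part of the class.

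## 4 Conclusion

We have determined the attainable robustness radius of image classifiers up to an absolute constant for all $p\ge1$. For $1<p<\infty$, we have determined it asymptotically whenever quantization dominates. The leading constant at higher bit depths is not determined here. For $p=2$, that question includes an isoperimetric problem on the high-dimensional solid cube.

## References

1. N. Alon, R. Boppana, J. Spencer. An asymptotic isoperimetric inequality. *Geom. Funct. Anal.* 8, 1998.
2. S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* 25, 1997.
3. S. G. Bobkov, C. Houdré, P. Tetali. The subgaussian constant and concentration inequalities. *Israel J. Math.* 156, 2006.
4. B. Bollobás, I. Leader. Compressions and isoperimetric inequalities. *J. Combin. Theory Ser. A* 56, 1991.
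5. Z. Dai, D. K. Gifford. Image classifiers can not be made robust to small perturbations. arXiv:2112.04033. See also: Fundamental limits on the robustness of image classifiers, *ICLR*, 2023.
6. A. De, E. Mossel, J. Neeman. Majority is stablest: discrete and SoS. *STOC*, 2013.
7. M. Émery, J. E. Yukich. A simple proof of the logarithmic Sobolev inequality on the circle. *Séminaire de Probabilités* 21, 1987.
8. A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
9. N. Gozlan. Transport-entropy inequalities on the line. *Electron. J. Probab.* 17, 2012.
10. L. H. Harper. Optimal numberings and isoperimetric problems on graphs. *J. Combin. Theory* 1, 1966.
11. G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.
12. S. Mahloujifar, D. I. Diochnos, M. Mahmoody. The curse of concentration in robust learning. *AAAI*, 2019.
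13. K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.
14. F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.
15. A. Shafahi, W. R. Huang, C. Studer, S. Feizi, T. Goldstein. Are adversarial examples inevitable? *ICLR*, 2019.
16. C. Szegedy et al. Intriguing properties of neural networks. arXiv:1312.6199.
17. M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.* 3, 1993.
18. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
19. L. Yu. Exact exponents for concentration and isoperimetry in product Polish spaces. arXiv:2205.07596.

## A Proofs of Statements

A *box* is a product of $N$ integer intervals whose cardinalities, called its *sides*, are powers of two (possibly $1$). The *density* of $S$ in a box $Q$ is $\mu_Q(S)=|S\cap Q|/|Q|$. We write $\mu$ when $Q=[q]^N$.

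Put $\sigma_m^2=(m^2-1)/12$, so that $\sigma=\sigma_q$ and $q/4\le\sigma\le q$. If $m$ is a power of two and $J$ is uniform on $[m]$, binary expansion writes $J-\mathbb EJ$ as a weighted sum of independent uniform signs. The squared weights sum to $\sigma_m^2$, so
$$\mathbb Ee^{\lambda(J-\mathbb EJ)}\le e^{\lambda^2\sigma_m^2/2}.\tag{2}$$

### A.1 Proof of Theorem 1

#### Passing from small classes to large classes

**Lemma 1.** *Let $A\subseteq C\subseteq Q$, where $Q$ is a box, $0<\mu_Q(C)\le1/2$ and $|A|\ge r|C|$. Then some box $Q'\subseteq Q$ satisfies $1/4<\mu_{Q'}(C)\le1/2$ and $\mu_{Q'}(A)\ge r\mu_{Q'}(C)$.*

*Proof.* Call a box $P$ good if it meets $C$ and $|A\cap P|\ge r|C\cap P|$. When a good box is bisected along one coordinate, at least one half is good. Starting from $Q$, pass to good halves until a single point remains. The density of $C$ starts at no more than $1/2$, ends at $1$, and at most doubles at each step. Let $Q'$ be the box just before the density first exceeds $1/2$. ∎

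#### Coupling two subsets of a box

The uniform probability measure on the circle of length $2\pi$ satisfies $\operatorname{Ent}(f^2)\le2\int(f')^2$ [7]. By the Otto–Villani theorem [14], any probability measure with relative entropy $H$ with respect to it is within quadratic Wasserstein distance $\sqrt{2H}$ of it.

A measure on $[0,\pi]$ lifts symmetrically to the circle with the same relative entropy, and folding the circle back is $1$-Lipschitz. After rescaling, a probability measure on $[0,m]$ with relative entropy $H$ with respect to the uniform measure is therefore at a Wasserstein distance $W_2$ from it satisfying
$$W_2^2\le2m^2H/\pi^2.\tag{3}$$

**Lemma 2.** *Let $m$ be a power of two, and let $\nu$ be a law on $[m]$ with relative entropy $H$ with respect to the uniform law. Let $U$ be uniform on $[0,m)$. There is a map $T$ such that $\lfloor T(U)\rfloor$ has law $\nu$ and*
$$\mathbb E(T(U)-U)^2\le2m^2H/\pi^2,\qquad\mathbb E\big|\lfloor T(U)\rfloor-\lfloor U\rfloor\big|\le\sigma_m\sqrt{2H}.$$

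*Proof.* Spread each mass $\nu(j)$ uniformly over $[j,j+1)$. This preserves the relative entropy. Let $T$ be the nondecreasing map that sends the law of $U$ to the resulting law. Monotone maps are optimal for quadratic cost on the line, so (3) gives the first bound.

Put $J=\lfloor U\rfloor$ and $J'=\lfloor T(U)\rfloor$. For each $j$, the events $\{J>j\}$ and $\{J'>j\}$ are nested. Hence
$$\mathbb E|J'-J|=\sum_j|\Pr(J'>j)-\Pr(J>j)|=\mathbb E\varphi(J'),$$
where $\varphi(j+1)-\varphi(j)$ is the sign of the $j$th difference and $\mathbb E\varphi(J)=0$.

We claim that $\mathbb Ee^{\lambda\varphi(J)}\le e^{\lambda^2\sigma_m^2/2}$ for $\lambda>0$. The increasing rearrangement $\varphi_0$ of $\varphi$ is $1$-Lipschitz, because the range of $\varphi$ has no gap longer than $1$. Put $\varphi_1(j)=j-\mathbb EJ$ and $\varphi_\theta=(1-\theta)\varphi_0+\theta\varphi_1$ for $\theta\in[0,1]$. Both $\varphi_1-\varphi_0$ and $\varphi_\theta$ are nondecreasing, and the former has mean zero. Chebyshev's association inequality gives
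$$\frac{d}{d\theta}\mathbb Ee^{\lambda\varphi_\theta(J)}=\lambda\,\mathbb E\big[(\varphi_1-\varphi_0)(J)\,e^{\lambda\varphi_\theta(J)}\big]\ge0.$$
The claim now follows from (2).

The variational inequality for entropy then gives $\lambda\mathbb E\varphi(J')\le H+\lambda^2\sigma_m^2/2$. Optimizing over $\lambda$ proves the second bound. ∎

**Lemma 3.** *Let $Q$ be a box with sides at most $\ell$, and let $A,B\subseteq Q$ have densities $\alpha,\beta>0$. Let $s\ge\sqrt{2\ln(1/\alpha)}+\sqrt{2\ln(1/\beta)}$. There are random points $X\in A$ and $Y\in B$ such that $v=Y-X$ satisfies*
$$\mathbb E\|v\|_1\le s\sigma_\ell\sqrt N,\qquad\mathbb E\|\hat v\|_2^2\le(s\ell/\pi)^2.$$
*In particular, some pair satisfies both $\|v\|_1\le s\ell\sqrt N$ and $\|\hat v\|_2\le s\ell$.*

*Proof.* Translate so that $Q=\prod_i[m_i]$, and let $U$ be uniform on $\prod_i[0,m_i)$. We construct $X$ one entry at a time. Given $X_1,\dots,X_{i-1}$, let $\nu_i$ be the conditional law of the $i$th entry of a uniform point of $A$ with these preceding entries. Let $H_i$ and $T_i$ be the corresponding entropy and map in Lemma 2. Set $\tilde X_i=T_i(U_i)$ and $X_i=\lfloor\tilde X_i\rfloor$.

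Then $X$ is uniform on $A$, and the chain rule gives $\sum_i\mathbb EH_i=\ln(1/\alpha)$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\mathbb E\|\tilde X-U\|_2^2\le\frac{2\ell^2}{\pi^2}\ln\frac1\alpha,\qquad\mathbb E\|X-\lfloor U\rfloor\|_1\le\sigma_\ell\sqrt{2N\ln\frac1\alpha}.$$

Construct $\tilde Y$ and $Y$ from $B$ using the same $U$. Since $\hat v_i\le|\tilde X_i-\tilde Y_i|$, both expectation bounds follow from triangle inequalities. By Markov's inequality, the two final bounds fail with probabilities at most $1/\sqrt{12}$ and $1/\pi^2$, whose sum is less than $1$. ∎

#### Finding a small box on the boundary of a class

Let $\rho:\mathbb Z\to[q]$ be the $2q$-periodic map with $\rho(j)=\min(j,2q-1-j)$ for $j\in[2q]$, and apply it to vectors entrywise. It does not increase the absolute difference in any entry, and it sends the uniform law on a period to the uniform law on $[q]$. Write $S^*=\rho^{-1}(S)\subseteq\mathbb Z^N$.

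**Lemma 4.** *Let $C$ be interesting, and let $A\subseteq C$ satisfy $|C\setminus A|\le\varepsilon|C|$. Let $\ell$ be a power of two with $2\le\ell\le q$. Then there is a box $Q\subseteq\mathbb Z^N$, with all sides equal to $\ell$, such that $c=\mu_Q(C^*)$ lies in $(0,1)$ and*
$$\mu_Q(C^*\setminus A^*)\le\frac{4q\varepsilon}{\ell}\,c(1-c).$$

*Proof.* Let $\tilde Z$ be uniform on $[0,2q)^N$. Put $Z=\lfloor\tilde Z\rfloor$ and $Q=Z+[\ell]^N$. Let $J,J'$ be independent uniform points of $[\ell]^N$. Periodicity gives
$$\mathbb E[c(1-c)]=\Pr(Z\in C^*,\ Z+J-J'\notin C^*).$$

Let $W=V+2M-2M'$, where $V$ is uniform on $[-1,1]^N$, $M$ and $M'$ are uniform on $[\ell/2]^N$, and all variables are independent. The entries of $\lfloor\tilde Z+V\rfloor-Z$ are independent of each other and of $Z$. Each equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, which is the law of a difference of two fair bits. So $(Z,\lfloor\tilde Z+W\rfloor)$ has the same law as $(Z,Z+J-J')$.

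Modulo $2q$, the pair $(\tilde Z+jW,W)$ has the same law for every integer $j$. Therefore each event
$$E_j=\big\{\lfloor\tilde Z+jW\rfloor\in C^*,\ \lfloor\tilde Z+(j+1)W\rfloor\notin C^*\big\}$$
has probability $\mathbb E[c(1-c)]$.

Take $k=2q/\ell$. Each $k(V_i+2M_i)$ is uniform on an interval of length $2q$. Hence $\tilde Z$ and $\tilde Z+kW$ are independent and uniform modulo $2q$. If the first rounds down into $C^*$ and the second does not, then one of $E_0,\dots,E_{k-1}$ occurs. Thus
$$k\,\mathbb E[c(1-c)]\ge\mu(C)(1-\mu(C))\ge\mu(C)/2>0.$$
It follows that
$$\mathbb E\,\mu_Q(C^*\setminus A^*)\le\varepsilon\mu(C)\le\frac{4q\varepsilon}{\ell}\,\mathbb E[c(1-c)].$$
The claimed inequality therefore cannot fail for every box with $0<c<1$. ∎

**Lemma 5.** *Let $A,B\subseteq\{0,1\}^N$ be disjoint, with densities $\alpha,\beta>0$, and put $\gamma=1-\alpha-\beta$. Their Hamming distance $D$ is at most $1+\gamma\sqrt N/(\alpha\beta)$.*

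*Proof.* For $S\subseteq\{0,1\}^N$, let $d_S(x)$ count the neighbours of $x$ outside $S$ if $x\in S$, and let it be zero otherwise. Talagrand [17] proved that $\mathbb E\sqrt{d_S}\ge\sqrt2\Pr(S)(1-\Pr(S))$ under the uniform law. Since $d_S\le N$, the set where $d_S>0$ has density at least $\Pr(S)(1-\Pr(S))/\sqrt N$.

For $1\le j<D$, apply this to $S=\{x:\operatorname{dist}(x,B)\ge j\}$, which contains $A$ and misses $B$. The points at distance exactly $j$ from $B$ then have density at least $\alpha\beta/\sqrt N$. These $D-1$ layers are disjoint and avoid $A\cup B$, so $(D-1)\alpha\beta/\sqrt N\le\gamma$. ∎

#### Proving Theorem 1

**Part 1.** Let $A\subseteq C$ be any set with $|A|\ge r|C|$. It suffices to find $x\in A$ and an image $y\notin C$ whose difference satisfies (1). If $\tau=\sqrt N$, every pair does, so assume $\tau<\sqrt N$.

Suppose first that $r\le7/8$. Lemma 1 gives a box in which $A$ has density at least $r/4$ and the complement of $C$ has density at least $1/2$. Apply Lemma 3 with $\ell=q$ and the value of $s$ in Theorem 1. Since $\ln(1/r)\ge1/8$, we have
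$$s\le4\max\big(1,\sqrt{\ln(1/r)}\big)\le32\tau,$$
and (1) follows.

Now suppose $\varepsilon=1-r<1/8$, so that $\tau=\ln(1/r)\ge\varepsilon$. Let $\ell$ be the least power of two that is at least $\max(2,8q\varepsilon)$. Then $\ell\le q$ and $\eta=4q\varepsilon/\ell\le1/2$.

Take the box from Lemma 4. In it, let $\alpha$, $\beta$ and $\gamma$ be the densities of $A^*$, of the complement of $C^*$, and of $C^*\setminus A^*$. We have $c=\alpha+\gamma$, $\beta=1-c$ and $\gamma\le\eta c\beta$. Hence $\alpha\ge c/2>0$ and $\gamma\le\min(\alpha,\beta)$. It is enough to find a point of $A^*$ and a point outside $C^*$ whose difference satisfies (1), because applying $\rho$ preserves (1).

If $\ell=2$, Lemma 5 gives a pair with $\hat v=0$ and
$$\|v\|_1\le1+2\eta\sqrt N=1+4\varepsilon q\sqrt N.$$

If $\ell\ge4$, then $\ell<16q\varepsilon$. Only the inequality $\gamma\le\min(\alpha,\beta)$ is needed now, so we may exchange the two sets and assume $\alpha\le\beta$. There are two cases.

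- If $\alpha+\gamma>1/2$, then $\beta\ge\alpha>1/4$.
- If $\alpha+\gamma\le1/2$, apply Lemma 1 with ratio $1/2$ to the first set and its union with $C^*\setminus A^*$. This gives a box in which the two sets have densities at least $1/8$ and $1/2$.

In both cases Lemma 3 applies with $s=5>2\sqrt{2\ln8}$. Since $5\ell<80\tau q$, we obtain (1).

**Part 2.** For an integer vector, $|v_i|=\mathbf 1_{v_i\ne0}+\hat v_i$, and at most $\|v\|_1$ entries are nonzero. Thus
$$\|v\|_p\le\|v\|_1^{1/p}+\|\hat v\|_p.\tag{4}$$
For $p\le2$ we have $\|\hat v\|_p\le N^{1/p-1/2}\|\hat v\|_2$. For $p\ge2$ we have
$$\|\hat v\|_p\le\min\big(\|\hat v\|_2,\ (q-1)^{1-2/p}\|\hat v\|_2^{2/p}\big).\tag{5}$$
So (1) implies $\|v\|_p\le80q\Psi_p$. Divide by $q-1\ge q/2$.

**Part 3.** Suppose the set $A$ of robust images has $|A|\ge r|C|$. Apply Lemma 1, and then Lemma 3 with $\ell=q$. By (4), (5) and Jensen's inequality,
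$$\mathbb E\|v\|_p\le(s\sigma\sqrt N)^{1/p}+(q-1)^{1-2/p}(sq/\pi)^{2/p}.$$
Some pair does at least as well as this expectation. Dividing by $q-1$ contradicts the robustness of its first point. ∎

### A.2 Proof of Theorem 2

#### Anti-concentration of the brightness

Let $S_m$ be the sum of $m$ independent uniform levels.

**Lemma 6.** *For every integer $k$, $\Pr(S_m=k)\le\min\{1/q,\ 3/(q\sqrt m)\}$. Also,*
$$\Pr\big(S_m\le\mathbb ES_m-\sigma\sqrt m/2\big)>1/11.$$

*Proof.* We have $\Pr(S_m=k)=q^{-1}\Pr(k-q<S_{m-1}\le k)\le1/q$. For $m\ge2$, condition on all but the leading bit of each summand of $S_{m-1}$. That sum becomes a constant plus $q/2$ times a $\operatorname{Bin}(m-1,1/2)$ variable. At most two of its values lie in $(k-q,k]$, and each has probability at most $1/\sqrt{m-1}$. The first claim follows because $2/\sqrt{m-1}\le3/\sqrt m$.

The variable $Z=S_m-\mathbb ES_m$ is a weighted sum of independent signs. It is therefore symmetric, and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr(Z^2\ge\mathbb EZ^2/4)\ge3/16$. The lower tail thus has probability at least $3/32>1/11$. ∎

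Let $k_m$ be the largest integer strictly below $\mathbb ES_m$. The class labelled $0$ is $C_m=\{S_m\le k_m\}$. By symmetry and Lemma 6, $1/4\le\mu(C_m)\le1/2$, so this class is interesting. Let $D_m\ge1$ be the largest integer such that
$$\Pr(S_m\le k_m+1-D_m)\ge r\mu(C_m).\tag{6}$$

**Lemma 7.** *With $\kappa=1/132$, we have $D_m\ge\kappa q\sqrt m\min(\tau,\sqrt m)$.*

*Proof.* Suppose $r\ge1/11$. Maximality gives $\Pr(k_m-D_m<S_m\le k_m)>(1-r)/4$. By Lemma 6, $D_m\ge(1-r)q\sqrt m/12$. The claim follows because $\tau\le\ln(1/r)\le11(1-r)$.

Suppose $r<1/11$, and put $j=\min(m,\lfloor\log_{11}(1/r)\rfloor)\ge1$. Split the $m$ entries into $j$ blocks, each of size at least $m/(2j)$. With probability at least $11^{-j}\ge r$, the lower-tail event of Lemma 6 occurs in every block. On that event,
$$S_m\le\mathbb ES_m-\sigma\sqrt{jm/8}.$$
Since $k_m+1\ge\mathbb ES_m$ and $S_m$ is an integer, $D_m\ge\sigma\sqrt{jm/8}\ge q\sqrt{jm}/12$. Finally, $\lfloor\log_{11}(1/r)\rfloor\ge\ln(1/r)/(2\ln11)\ge\tau^2/5$, which proves the claim. ∎

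#### Proving Theorem 2

By (6), at least a fraction $r$ of $C_m$ can leave the class only through perturbations with $\sum_{i\le m}|v_i|\ge D_m$. By integrality and Hölder's inequality, these satisfy
$$\|v\|_p\ge\max\big(D_m^{1/p},\ D_m\,m^{1/p-1}\big).\tag{7}$$

For $m=N$, Lemma 7 gives $D_N\ge\max(1,\kappa\tau q\sqrt N)\ge\frac\kappa2(1+\tau q\sqrt N)$. The $L^p$-size of $v$ is then at least
$$\max\Big(\frac\kappa2\cdot\frac{(1+\tau q\sqrt N)^{1/p}}q,\ \ \kappa\tau N^{1/p-1/2}\Big).$$

For $p\ge2$ and $m=\lceil\tau^2\rceil\le N$, the size is at least $\kappa\tau m^{1/p-1/2}$. Here $m=1$ if $\tau\le1$, and $m\le2\tau^2$ otherwise. So the size is at least $\frac\kappa2\min(\tau,\tau^{2/p})$.

Choose $m$ according to the larger term of $\Psi_p$. The size is then at least $\kappa\Psi_p/4>\Psi_p/600$. ∎

### A.3 Proof of Theorem 3

#### An approximate Bobkov inequality

Let $\Gamma=\Phi'\circ\Phi^{-1}$. This function is smooth, positive and concave on $(0,1)$, with $\Gamma''=-1/\Gamma$. For a function on a box with the uniform law, let $\mathbb E_i$, $\operatorname{sd}_i$ and $\operatorname{osc}_i$ denote its mean, standard deviation and oscillation as entry $i$ varies with the others fixed.

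**Lemma 8.** *For each $\delta\in(0,1/2)$ there is $K_\delta$ such that every function $g$ from any box to $[\delta,1-\delta]$ satisfies*
$$\Gamma(\mathbb Eg)\le\mathbb E\sqrt{\Gamma(g)^2+\sum_i\operatorname{sd}_i(g)^2}+K_\delta\sum_i\mathbb E|g-\mathbb E_ig|^3.$$

*Proof.* Let $G\in[\delta,1-\delta]$ be a random variable with mean $a$ and variance $w$. By Taylor's theorem, $\mathbb E\Gamma(G)$ differs from $u=\Gamma(a)-w/(2\Gamma(a))$ by at most $K_\delta\mathbb E|G-a|^3$. We have $u^2+w\ge\Gamma(a)^2$, and $u\mapsto\sqrt{u^2+w}$ is $1$-Lipschitz. Hence
$$\Gamma(a)\le\sqrt{(\mathbb E\Gamma(G))^2+w}+K_\delta\mathbb E|G-a|^3.\tag{8}$$

We induct on $N$, the case $N=0$ being trivial. Apply the induction hypothesis to $\bar g=\mathbb E_Ng$. For $i<N$, convexity gives
$$\operatorname{sd}_i(\bar g)\le\mathbb E_N\operatorname{sd}_i(g),\qquad\mathbb E|\bar g-\mathbb E_i\bar g|^3\le\mathbb E|g-\mathbb E_ig|^3.$$
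Apply (8) in the last entry. It shows that $\big(\Gamma(\bar g)^2+\sum_{i<N}\operatorname{sd}_i(\bar g)^2\big)^{1/2}$ is at most
$$\big\|\mathbb E_N\big(\Gamma(g),\operatorname{sd}_1(g),\dots,\operatorname{sd}_N(g)\big)\big\|_2+K_\delta\mathbb E_N|g-\mathbb E_Ng|^3.$$
The norm of an expectation is at most the expectation of the norm, which completes the induction. ∎

#### Functions that are nearly Lipschitz

Put $L=\sigma\sqrt N$. An *edge* of a box is a pair of its points at $\ell_1$-distance $1$. The *excess* of a function $F$ on an edge $e=\{x,x'\}$ is
$$\xi_e=\max\big(L|F(x)-F(x')|-1,\ 0\big).$$

**Lemma 9.** *Fix $z>0$ and $\alpha,\beta\in(0,1)$. Consider a sequence of boxes $Q$ with sides at most $q$, where $N\to\infty$ and $q$ may vary. Suppose functions $F:Q\to[0,z]$ satisfy*
$$\liminf\mu_Q(F=z)\ge\alpha,\qquad\liminf\mu_Q(F=0)\ge\beta,\qquad\frac1{N|Q|}\sum_e\xi_e^2\to0.$$
*Then $z\le\Phi^{-1}(1-\beta)-\Phi^{-1}(\alpha)$.*

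*Proof.* Let $\omega_i(x)$ be $1/L$ times the sum of the excesses on the line through $x$ in direction $i$. A line has at most $q$ points, so the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_i\omega_i^2\le\frac{q^2}{L^2|Q|}\sum_e\xi_e^2\le\frac{16}{N|Q|}\sum_e\xi_e^2\to0.$$

On each such line, $F$ is the sum of a $(1/L)$-Lipschitz function and a function of oscillation at most $\omega_i$. The first has standard deviation at most $\sigma/L$, by the identity $\operatorname{Var}(X)=\frac12\mathbb E(X-X')^2$ for independent copies. Therefore
$$\operatorname{sd}_i(F)\le N^{-1/2}+\omega_i,\qquad\operatorname{osc}_i(F)\le\min(z,\ 4N^{-1/2}+\omega_i).$$
Considering separately whether $\omega_i\le4N^{-1/2}$ gives $\operatorname{osc}_i(F)^3\le512N^{-3/2}+4z\omega_i^2$. So $\mathbb E\sum_i\operatorname{osc}_i(F)^3\to0$. The same holds for fourth powers, since $\operatorname{osc}_i(F)\le z$.

Pass to a subsequence along which the law of $F$ converges weakly to a law $\nu$ on $[0,z]$. By the portmanteau theorem, $\nu(\{z\})\ge\alpha$ and $\nu(\{0\})\ge\beta$.

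Fix a smooth $\psi:[0,z]\to(0,1)$ and put $g=\psi(F)$. Then $|g-\mathbb E_ig|\le\|\psi'\|_\infty\operatorname{osc}_i(F)$, so the cubic term in Lemma 8 tends to zero. Taylor expansion about $F(x)$ gives, at each point $x$,
$$\operatorname{sd}_i(g)\le|\psi'(F)|N^{-1/2}+\|\psi'\|_\infty\,\omega_i+\|\psi''\|_\infty\operatorname{osc}_i(F)^2.$$
Viewed as vectors indexed by $i$, the last two terms have expected Euclidean norm tending to zero. In the limit, Lemma 8 therefore yields
$$\Gamma\Big(\int\psi\,d\nu\Big)\le\int\sqrt{\Gamma(\psi)^2+(\psi')^2}\,d\nu.\tag{9}$$

For $\lambda>0$, let $G(y)=\int\Phi(\lambda(u-y))\,d\nu(u)$. Taking $\psi(u)=\Phi(\lambda(u-y))$ in (9) gives
$$\Gamma(G(y))\le\sqrt{1+\lambda^2}\int\Phi'(\lambda(u-y))\,d\nu(u)=-\frac{\sqrt{1+\lambda^2}}{\lambda}\,G'(y).$$
Thus $(\Phi^{-1}\circ G)'\le-\lambda/\sqrt{1+\lambda^2}$. For $0<\varepsilon<z/2$, integration gives
$$\frac{\lambda(z-2\varepsilon)}{\sqrt{1+\lambda^2}}\le\Phi^{-1}(G(\varepsilon))-\Phi^{-1}(G(z-\varepsilon)).$$
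We have $G(\varepsilon)\le1-\beta+\Phi(-\lambda\varepsilon)$ and $G(z-\varepsilon)\ge\alpha\Phi(\lambda\varepsilon)$. Let $\lambda\to\infty$, and then let $\varepsilon\to0$. ∎

#### Proving Theorem 3

Put $t=\Phi^{-1}(1-r/2)$. The hypothesis implies $N\to\infty$, and we must show that $((q-1)R_p)^p/L\to t$.

**Lower bound.** A centred level is bounded in absolute value by $2\sigma$. By the Berry–Esseen theorem, the distribution function of $(S_N-\mathbb ES_N)/L$ therefore converges to $\Phi$, uniformly in $q$. So (6) gives $D_N/L\to t$. By (7), Algorithm 1 with $m=N$ has a class that is $r$-robust at every size below $D_N^{1/p}/(q-1)$.

**Upper bound.** Fix $z>0$ and suppose that $((q-1)R_p)^p>zL$ along a subsequence. We show that $z\le t$.

Along this subsequence there are interesting classes $C$ and sets $A\subseteq C$ with $|A|\ge r|C|$, such that $\|x-y\|_p^p\ge zL$ whenever $x\in A$ and $y\notin C$. Take the box $Q$ supplied by Lemma 1. After passing to a further subsequence, $\mu_Q(C)\to c\in[1/4,1/2]$. On $Q$, define
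$$f(x)=\min_{y\in Q\setminus C}\|x-y\|_p^p,\qquad F=\min(f/L,\ z).$$
Then $F=z$ on $A\cap Q$ and $F=0$ on $Q\setminus C$.

We now bound the excesses of $F$. Charge each edge on which $F$ is not constant to the endpoint $x$ where $F$ is smaller. At such a point, $LF(x)=f(x)<zL$. Fix a minimizer $y$ for $f(x)$, and put $v=x-y$. If the edge leads to $x'$ in direction $i$, then
$$L(F(x')-F(x))\le\|x'-y\|_p^p-\|x-y\|_p^p\le(|v_i|+1)^p-|v_i|^p.$$
The excess is therefore zero if $v_i=0$, and at most $p(2|v_i|)^{p-1}$ otherwise.

At most two edges in each direction are charged to $x$. Also, $|v_i|^{2p-2}\le q^{\max(0,p-2)}|v_i|^p$ when $1\le|v_i|\le q$. The squared excesses charged to $x$ thus sum to at most $2p^24^{p-1}q^{\max(0,p-2)}zL$. Since $L\le q\sqrt N$,
$$\frac1{N|Q|}\sum_e\xi_e^2\le2p^24^{p-1}z\,\frac{q^{\max(1,p-1)}}{\sqrt N}\to0.$$

Lemma 9, with $\alpha=rc$ and $\beta=1-c$, gives
$$z\le\Phi^{-1}(c)-\Phi^{-1}(rc).$$
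The derivative of the right side in $c$ is $1/\Gamma(c)-r/\Gamma(rc)$. It is nonnegative, because concavity gives $\Gamma(rc)\ge r\Gamma(c)$. As $c\le1/2$, we conclude that $z\le-\Phi^{-1}(r/2)=t$. ∎
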